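\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\one}{\mathbf 1}

\title{Polar codes for strictly causal empirical coordination:\\
a short proof by exact sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Résumé --}
Nous donnons une preuve courte du fait que les codes polaires atteignent la région de coordination empirique d'une source i.i.d.\ et d'un canal sans mémoire, sur des alphabets finis, avec un encodeur strictement causal et un aléa commun dont le débit tend vers zéro.

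\medskip
\noindent\textbf{Abstract --}
Cervia, Luzzi, Le Treust and Bloch showed that polar codes achieve empirical coordination over a noisy channel with a strictly causal encoder and a vanishing rate of common randomness, when the auxiliary variable is binary. We give a simpler scheme and a short proof. The encoder samples every polarized bit from its exact distribution, and it communicates only by rotating the shared random numbers that drive the sampler. The analysis then reduces to a union bound and the law of large numbers. The proof covers the whole coordination region for an i.i.d.\ source and a memoryless channel on finite alphabets.

\section{Introduction}

Autonomous devices that pursue a common goal have to match their actions to one another and to their environment. When they talk over a noisy link, the signals they exchange are themselves among the actions to be matched. Cuff, Permuter and Cover \cite{cpc} formalized such requirements in two ways. \emph{Strong coordination} constrains the law of the whole sequence of actions, whereas \emph{empirical coordination}, our subject, constrains only its joint histogram.

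For two nodes joined by a noisy channel, with an encoder that sees the source strictly causally, the achievable histograms were determined by Cuff and Schieler \cite{cs}. The closest work to ours is that of Cervia, Luzzi, Le Treust and Bloch \cite{cllb}, who achieve with polar codes the part of this region that has a binary auxiliary variable. Their encoder overwrites some polarized bits with uniform ones, so the induced distribution must be compared with the i.i.d.\ one. Two kinds of bits are chained from block to block, an extra block carries a separate channel code, and decoding runs backwards. Four of the five steps of their proof are taken from the non-causal case \cite{clbl}. A variant for strong coordination \cite{strong} has the same architecture.

In this paper no bit is overwritten. Each polarized bit is sampled by comparing its conditional probability with a uniform random number, known to the decoder up to a small rounding error. To send a $1$, the encoder adds $1/2$ modulo $1$ to that number. The number stays uniform, so the sequences are exactly i.i.d., whatever the message. There is then no distribution to approximate, no second code and no backward decoding, and two index sets suffice. The only coding theorem we use is source polarization. The price is that each block needs fresh shared numbers; we make their rate vanish by repeating the entire scheme with the same numbers.

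The ingredients have precedents. Describing a source block during later blocks is the block Markov argument of \cite{cs,ckm}. Honda and Yamamoto \cite{hy} generate the non-information bits of a polar code by shared random rules. Exact sampling of polarized bits from shared random numbers is used for channel simulation over noiseless links by Sriramu, Barsz, Polito and Wagner \cite{sbpw}, and subsequently in \cite{softbinary,rk}. Embedding a message by rotating the input of a sampler is known in steganography \cite{discop}. Common randomness is recycled for empirical coordination in \cite{cbk,cllb}. Our contribution is to combine these ideas into a short proof.

Section~\ref{sec:problem} gives the model and the result, Section~\ref{sec:polar} the scheme, and Section~\ref{sec:proof} its analysis.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}

All alphabets are finite and logarithms are in base $2$. Closed intervals $[a,b]$ are sets of integers, and half-open intervals are sets of reals. Superscripts index components, as in $X^{1:n}=(X^1,\dots,X^n)$, and $X[A]$ is the subvector with indices in $A$. We write $\VV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, and $d(p\|r)$ for the Kullback--Leibler divergence between Bernoulli distributions of parameters $p$ and $r$. For $n=2^m$, the polar transform is the invertible binary matrix
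$G_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$.

\subsection{System model and main result}

The source $S^{1:N}$ is i.i.d.\ with distribution $P_S$, and the two nodes share a random variable $C$ independent of it. At time $t$, Node~1 feeds $X^t=f_t(S^{1:t-1},C)$ into a memoryless channel $P_{Y|X}$. Node~2 waits for all the outputs and produces $\widehat S^{1:N}=g(Y^{1:N},C)$. As in the scheme of \cite{cllb}, each node may also use local randomness; Remark~\ref{rem:local} removes it.

\begin{defi}
Let $T_N$ be the empirical distribution of $(S^{1:N},X^{1:N},Y^{1:N},\widehat S^{1:N})$. A sequence of codes \emph{achieves} $P_{SXY\widehat S}$ if, for every $\varepsilon>0$,
\[
\lim_{N\to\infty}\PP\{\VV(T_N,P_{SXY\widehat S})>\varepsilon\}=0 .
\]
The \emph{coordination region} $\mathcal C$ consists of all distributions achieved by some sequence of codes.
\end{defi}

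\begin{teo}[Cuff and Schieler \cite{cs}]\label{thm:region}
$P_{SXY\widehat S}$ belongs to $\mathcal C$ if and only if it is a marginal of some
\begin{equation}\label{eq:region}
P_{SXUY\widehat S}=P_SP_XP_{U|XS}P_{Y|X}P_{\widehat S|UY}
\quad\text{with}\quad I(X,U;S)\le I(X,U;Y),
\end{equation}
where $U$ takes values in a finite set $\mathcal U$.
\end{teo}

Theorem~\ref{thm:region} serves only to identify the region. Our proof starts from \eqref{eq:region}.

\begin{teo}\label{thm:main}
For every distribution satisfying \eqref{eq:region}, the explicit polar coding scheme of Section~\ref{sec:polar} achieves $P_{SXY\widehat S}$. At length $N$ it uses $O(N^{2/3}\log N)$ bits of common randomness, so the rate of common randomness vanishes. Given its two index sets, it takes $O(N\log N)$ arithmetic operations.
\end{teo}

\begin{oss}
The main result of \cite{cllb}, its Theorem~4, is the case $\mathcal U=\{0,1\}$. Here neither $U$ nor $X$ has to be binary, and equality is allowed in \eqref{eq:region}, even when both sides are zero.
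\end{oss}

\section{Polar coding scheme}\label{sec:polar}

We rely on the following standard result.

\begin{teo}[Source polarization {\cite{arikan}, \cite[Lemma 1]{cba}}]\label{thm:polar}
Let $(L^{1:n},R^{1:n})$ be i.i.d.\ copies of a pair $(L,R)$ with $L$ binary. Let $Z^{1:n}=L^{1:n}G_n$ and $0<\beta<1/2$. For all but $o(n)$ indices $j$, the entropy $H(Z^j|Z^{1:j-1},R^{1:n})$ is within $2^{-n^\beta}$ of $0$ or of $1$. Moreover, the successive cancellation recursion evaluates the probabilities $\PP\{Z^j=0|Z^{1:j-1},R^{1:n}\}$, for $j=1,\dots,n$ in turn, with $O(n\log n)$ operations in total.
\end{teo}

\paragraph{Polarize $(X,U)$}
Let $n\ge2$ be a power of two, and put $\delta:=n^{-3}$. Take reference sequences $(S^{1:n},X^{1:n},U^{1:n},Y^{1:n})$ that are i.i.d.\ according to \eqref{eq:region}. Label $X$ injectively by bits $L_1,\dots,L_a$ and $U$ by bits $L_{a+1},\dots,L_b$, and form the single string
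\[
W^{1:bn}:=(L_1^{1:n}G_n,\dots,L_b^{1:n}G_n).
\]
Its first $an$ bits encode $X^{1:n}$, and the others encode $U^{1:n}$. For $R\in\{S,Y\}$, define
\begin{gather*}
p^j:=\PP\{W^j=0|W^{1:j-1}\},\qquad
p_R^j:=\PP\{W^j=0|W^{1:j-1},R^{1:n}\},\\
I_R^j:=I(W^j;R^{1:n}|W^{1:j-1}).
\end{gather*}
The two index sets are
\begin{equation}\label{eq:sets}
A:=\{j: I_Y^j\ge1-\delta^2\},\qquad B:=\{j: I_S^j>\delta^2\}.
\end{equation}
The positions in $A$ will carry messages, and the bits in $B$ will be the messages.

Since $X$ is independent of $S$, we have $p_S^j=p^j$ and $I_S^j=0$ for $j\le an$. The Markov chain $U-X-Y$ gives $I_Y^j=0$ for $j>an$. Hence $A\subset[1,an]$ and $B\subset[an+1,bn]$.

\begin{lem}\label{lem:sizes}
$|A|/n\to I(X,U;Y)$ and $|B|/n\to I(X,U;S)$. If $I(X,U;S)=0$, then $B$ is empty.
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:polar} to each $L_\ell$, first with side information $(L_1,\dots,L_{\ell-1})$ and then with $(L_1,\dots,L_{\ell-1},R)$. As $G_n$ is invertible, this shows that for all but $o(n)$ indices $j$, both $H(W^j|W^{1:j-1})$ and $H(W^j|W^{1:j-1},R^{1:n})$ are within $2^{-n^\beta}$ of $\{0,1\}$. Their difference $I_R^j$ lies between $0$ and $1$, so for large $n$ it is within $\delta^2$ of $\{0,1\}$. Therefore $|A|=\sum_jI_Y^j+o(n)$ and $|B|=\sum_jI_S^j+o(n)$. Both claims now follow from the chain rule $\sum_jI_R^j=nI(X,U;R)$.
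\end{proof}

\paragraph{Encoding}
A \emph{round} consists of $n$ blocks of length $n$. We write $S_i,X_i,U_i,Y_i,W_i$ for the sequences of block $i$. For $i\in[1,n]$ and $j\in[1,bn]$, the nodes share a number $C_i^j$ uniform on $\{0,\delta,\dots,1-\delta\}$, and Node~1 draws a local number $D_i^j$ uniform on $[0,\delta)$. All these numbers are independent.

Node~1 runs Algorithm~\ref{alg:enc}, where $p^j$ and $p_S^j$ are evaluated at $W_i^{1:j-1}$ and $S_i$. It keeps a first-in first-out queue of bits, which is empty at the start of the round. The encoder is strictly causal, because $X_i$ is computed before $S_i$ is used.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One round at Node 1}\label{alg:enc}
\For{$i=1,\dots,n$}{
 Move the $|A|$ oldest bits of the queue to $M_i[A]$, padding with zeros if necessary\;
 Set $M_i^j\leftarrow0$ for $j\notin A$\;
 $\Theta_i^j\leftarrow(C_i^j+D_i^j+M_i^j/2)\bmod1$ for all $j$\;
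 \lFor{$j=1,\dots,an$}{$W_i^j\leftarrow\one\{\Theta_i^j\ge p^j\}$}
 Send the sequence $X_i$ encoded by $W_i^{1:an}$, and observe $S_i$\;
 \lFor{$j=an+1,\dots,bn$}{$W_i^j\leftarrow\one\{\Theta_i^j\ge p_S^j\}$}
 Append $W_i[B]$ to the queue\;
}
\end{algorithm}

Each of the blocks $2,\dots,n$ finds at least $|B|$ bits in the queue, and so removes at least $\min(|A|,|B|)$ of them. Thus $M_1,\dots,M_n$ contain all of $W_1[B],\dots,W_k[B]$, at positions known in advance, where
\[
k:=\big\lfloor(n-1)\min(1,|A|/|B|)\big\rfloor\qquad(k:=n-1\text{ if }B=\emptyset).
\]
If $I(X,U;S)>0$, Lemma~\ref{lem:sizes} and \eqref{eq:region} give $\lim|A|/|B|\ge1$. Otherwise $B$ is empty. In both cases
\begin{equation}\label{eq:k}
k/n\to1 .
\end{equation}

\paragraph{Decoding}
Node~2 runs Algorithm~\ref{alg:dec}, where $p^j$ and $p_Y^j$ are evaluated at its own estimates $\widehat W_i^{1:j-1}$ and at $Y_i$. If an error leads to a prefix of probability zero or to an unused label, it continues arbitrarily.

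\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One round at Node 2}\label{alg:dec}
\For{$i=1,\dots,n$ and $j=1,\dots,an$}{
 \eIf{$j\in A$}{
  $\widehat W_i^j\leftarrow\one\{p_Y^j<1/2\}$ and
  $\widehat M_i^j\leftarrow\widehat W_i^j\oplus\lfloor2C_i^j\rfloor$\;
 }{
  $\widehat W_i^j\leftarrow\one\{C_i^j\ge p^j\}$\;
 }
}
Read $\widehat W_1[B],\dots,\widehat W_k[B]$ from $\widehat M_1[A],\dots,\widehat M_n[A]$\;
\For{$i=1,\dots,k$}{
 \lFor{$j=an+1,\dots,bn$ with $j\notin B$}{$\widehat W_i^j\leftarrow\one\{C_i^j\ge p^j\}$}
 Compute $\widehat U_i$ from $\widehat W_i$\;
 Draw $\widehat S_i$ symbol by symbol from $P_{\widehat S|UY}$ with inputs $(\widehat U_i,Y_i)$\;
}
Output a fixed symbol throughout the blocks $i>k$\;
\end{algorithm}

\paragraph{The code of length $N$}
For $N\ge8$, let $n$ be the power of two such that $n^3\le N<8n^3$. The nodes play $\lfloor N/n^2\rfloor$ rounds, \emph{all with the same} $C=(C_i^j)$, and use fixed symbols at the remaining times.

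\begin{oss}\label{rem:cost}
The common randomness consists of $3bn^2\log n\le bN^{2/3}\log N$ bits. Each block requires $O(b)$ polar transforms and runs of the successive cancellation recursion, so the total cost is $O(N\log N)$ operations.
\end{oss}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

By Remark~\ref{rem:cost}, only coordination remains to be proved. We show that in one round the encoder is exact and the decoder follows it, and then we average over the rounds.

\begin{lem}\label{lem:exact}
In a round, each $\Theta_i^j$ is uniform on $[0,1)$ and independent of $(S_i,W_i^{1:j-1})$. The $n^2$ symbols $(S_i^t,X_i^t,U_i^t,Y_i^t)$ are i.i.d.\ with distribution $P_{SXUY}$.
\end{lem}

\begin{proof}
Condition on all the variables of the blocks before $i$ in this round. This fixes $M_i$ and does not affect the law of $(C_i,D_i,S_i)$. The sums $C_i^j+D_i^j$ are independent and uniform on $[0,1)$, and they remain so after fixed shifts modulo $1$. Hence the $\Theta_i^j$ are i.i.d.\ uniform, independently of $S_i$ and of the earlier blocks. The first claim follows, since $W_i^{1:j-1}$ is a function of $S_i$ and $\Theta_i^{1:j-1}$.

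For every $j$ we have $W_i^j=\one\{\Theta_i^j\ge p_S^j\}$, because $p_S^j=p^j$ when $j\le an$. So $W_i^j=0$ with probability $p_S^j$ given $S_i$, $W_i^{1:j-1}$ and the earlier blocks. Multiplying over $j$, we find that $(S_i,W_i)$ has the law of the reference pair $(S^{1:n},W^{1:bn})$, independently of the earlier blocks. Finally, the channel generates $Y_i$ from $X_i$ alone, as in \eqref{eq:region}.
\end{proof}

\begin{lem}\label{lem:decode}
In a round, $\PP\{\widehat U_i\ne U_i\text{ for some }i\le k\}\le2b/n$.
\end{lem}

\begin{proof}
Throughout this proof $p^j,p_S^j,p_Y^j$ are evaluated at the true prefix $W_i^{1:j-1}$. Let $r$ be either $1/2$ or $p^j$. The bits $W_i^j$ and $\one\{\Theta_i^j\ge r\}$ differ exactly when $\Theta_i^j$ falls between $p_S^j$ and $r$. By Lemma~\ref{lem:exact}, Pinsker's inequality and Jensen's inequality,
\begin{equation}\label{eq:key}
\PP\big\{W_i^j\ne\one\{\Theta_i^j\ge r\}\big\}=\EE|p_S^j-r|\le\sqrt{\EE\,d(p_S^j\|r)} .
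\end{equation}

\emph{Indices $j\in A$.} By \eqref{eq:sets}, we have $H(W^j|W^{1:j-1},Y^{1:n})\le\delta^2$ and $H(W^j|W^{1:j-1})\ge1-\delta^2$. Since $\min(p,1-p)$ is at most the binary entropy of $p$, the first bound gives
\begin{equation}\label{eq:e1}
\PP\big\{W_i^j\ne\one\{p_Y^j<1/2\}\big\}=\EE\min(p_Y^j,1-p_Y^j)\le\delta^2 .
\end{equation}
Since $p_S^j=p^j$, the second bound says that $\EE\,d(p_S^j\|1/2)\le\delta^2$. Also $\one\{\Theta_i^j\ge1/2\}=\lfloor2C_i^j\rfloor\oplus M_i^j$, because $1/2$ is a multiple of $\delta$. So \eqref{eq:key} with $r=1/2$ gives
\begin{equation}\label{eq:e2}
\PP\big\{M_i^j\ne W_i^j\oplus\lfloor2C_i^j\rfloor\big\}\le\delta .
\end{equation}

\emph{Indices $j\notin A\cup B$.} Here $\EE\,d(p_S^j\|p^j)=I_S^j\le\delta^2$ and $\Theta_i^j=C_i^j+D_i^j$. The bits $\one\{\Theta_i^j\ge p^j\}$ and $\one\{C_i^j\ge p^j\}$ can differ only if $\Theta_i^j\in[p^j,p^j+\delta)$, which has probability at most $\delta$ by Lemma~\ref{lem:exact}. So \eqref{eq:key} with $r=p^j$ gives
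\begin{equation}\label{eq:e3}
\PP\big\{W_i^j\ne\one\{C_i^j\ge p^j\}\big\}\le2\delta .
\end{equation}

There are $bn^2$ pairs $(i,j)$. Except with probability at most $2bn^2\delta=2b/n$, none of the events in \eqref{eq:e1}--\eqref{eq:e3} occurs. In that case, by induction on $j$, the first loop of Algorithm~\ref{alg:dec} recovers $W_i^{1:an}$ and $M_i[A]$ for every $i$. Node~2 thus reads $W_1[B],\dots,W_k[B]$ correctly. By induction on $j$ again, the second loop recovers the rest of $W_1,\dots,W_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $P=P_{SXY\widehat S}$, and let $T$ be the empirical distribution of one round. Put $\bar S_i:=\widehat S_i$ if $i\le k$ and $\widehat U_i=U_i$. Otherwise, draw $\bar S_i$ afresh from $P_{\widehat S|UY}$ with inputs $(U_i,Y_i)$. In both cases $\bar S_i$ is generated symbol by symbol from the true $(U_i,Y_i)$ with independent randomness. By Lemma~\ref{lem:exact}, the $n^2$ symbols $(S_i^t,X_i^t,Y_i^t,\bar S_i^t)$ are therefore i.i.d.\ with distribution $P$. Let $\bar T$ be their empirical distribution.

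The distance $\VV(T,\bar T)$ is at most the fraction of blocks with $\bar S_i\ne\widehat S_i$. By Lemma~\ref{lem:decode},
\[
\epsilon_n:=\EE\,\VV(T,P)\le\EE\,\VV(\bar T,P)+\Big(1-\frac kn\Big)+\frac{2b}{n},
\]
which tends to $0$ by the law of large numbers and \eqref{eq:k}.

In the code of length $N$, the rounds are dependent through $C$, but each of them has the law just analyzed. The distribution $T_N$ is a weighted average of their empirical distributions and that of a remainder of weight less than $n^2/N\le1/n$. By convexity of $\VV$, linearity of expectation and Markov's inequality,
\[
\PP\{\VV(T_N,P)>\varepsilon\}\le\frac{\EE\,\VV(T_N,P)}{\varepsilon}\le\frac{\epsilon_n+1/n}{\varepsilon}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{oss}\label{rem:local}
Local randomness can be removed. Let Node~2 draw each output symbol by comparing a uniform number on $[0,1)$ with the cumulative probabilities of $P_{\widehat S|UY}$. Sampling at the two nodes then involves at most $(b+|\widehat{\mathcal S}|)n^2$ comparisons per round, each between a uniform number and a quantity independent of it. Rounding that number down to a multiple of $\delta$ changes the comparison with probability at most $\delta$. If no comparison changes, the round is unchanged, so rounding increases $\epsilon_n$ by at most $(b+|\widehat{\mathcal S}|)/n$.

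At Node~1, rounding amounts to setting $D_i^j=0$. The $n^2$ rounded numbers of Node~2 take $3n^2\log n$ bits, which can be added to $C$ and reused in every round. Theorem~\ref{thm:main} therefore also holds with deterministic maps $f_t$ and $g$.
\end{oss}

\end{document}
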